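\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Optimal Entropy Guarantees for Gram-Schmidt\\Feature Extraction and Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gram-Schmidt Functional Reduction (GFR) and Gram-Schmidt Functional Selection (GFS) collect linear features $Z$ of a random vector $X\in\bR^d$ until the residual variance is at most $\epsilon^2$. Yaghooti, Raviv, and Sinopoli showed that $H(X|Z)\le dO(\epsilon)$ for discrete $X$, with a constant that depends on the distribution. We determine the exact worst case. If the letters are at least $\Delta$ apart and $m$ features are kept, it equals $d-m$ times the entropy of a discrete Gaussian of variance $\epsilon^2/\Delta^2$, and so has order $(d-m)\epsilon^2\log(1/\epsilon)$. This follows from a sharp bound on entropy in terms of covariance eigenvalues. We then remove the discreteness assumption. For every square-integrable $X$, the entropy that remains at resolution $\delta$ is at most $\frac{\pi}{\sqrt3}\sqrt{d(d-m)}\,\epsilon/\delta$, and the coefficient is optimal for GFR. For each residual covariance matrix we find the worst case within a factor of three, by showing that Gaussians nearly maximize quantized entropy in every dimension. Finally, we prove guarantees for both algorithms when they are run on a finite sample.
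\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{dimensionality} reduction method replaces a data vector by a few features, and is judged by how much information it discards. Conditional entropy measures this loss, but it is hard to estimate in high dimension. Practical methods such as principal component analysis (PCA) monitor variances instead. It is therefore important to know how much entropy a small residual variance can conceal.

We study this question for two algorithms of Yaghooti, Raviv, and Sinopoli~\cite{YRS}. Both fix a family of functions, such as low-degree polynomials, and repeatedly subtract from $X$ its best approximation by those functions of the features found so far. \textit{Gram-Schmidt Functional Reduction} (GFR) takes as its next feature the direction of largest residual variance, and \textit{Gram-Schmidt Functional Selection} (GFS) takes the coordinate of largest residual variance. Each stops when that variance is at most $\epsilon^2$. The main theorem of~\cite{YRS} states that for discrete $X$ the output $Z=(Z_1,\ldots,Z_m)$ of GFR satisfies
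\begin{equation}\label{eq:old}
H(X|Z)\le dO(\epsilon).
\end{equation}
The same bound is given there for GFS, and was given earlier by Heidari \textit{et al.}~\cite{HSSS} for Unsupervised Fourier Feature Selection (UFFS). We know of no later improvement.

Three questions remain. First, the constant in~\eqref{eq:old} depends on the unknown distribution (Remark~\ref{rem:alpha}), and the correct dependence on $\epsilon$ has not been identified. Second, the bound does not cover continuous data. Third, it assumes that expectations are computed exactly. The last two are posed as future work in~\cite{YRS}. We address all three, without changing the algorithms.

The answer has two regimes. Over a fixed alphabet the linear rate in~\eqref{eq:old} is not tight, and the true rate is $\epsilon^2\log(1/\epsilon)$ (Section~\ref{sec:discrete}). For arbitrary data observed at a fixed resolution the linear rate does hold, with an absolute constant, and there it is tight (Section~\ref{sec:general}). In both regimes our bounds use the whole residual covariance matrix, rather than its largest eigenvalue alone.

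\begin{remark}\label{rem:alpha}
The proof of~\eqref{eq:old} in~\cite{YRS} bounds each of $d-m$ entropies by $h_b(\epsilon^2/\alpha_{\min}^2)+(\epsilon^2/\alpha_{\min}^2)\log|\cX|$. Here $h_b$ is the binary entropy, $\cX$ is the alphabet, and $\alpha_{\min}$ is the least nonzero absolute value of certain residuals whose second moments are at most $\epsilon^2$. For fixed $\alpha_{\min}$ this already has the shape $\epsilon^2\log(1/\epsilon)$. However, $\alpha_{\min}\le\epsilon$ as soon as one of these residuals is almost surely nonzero, and then the argument gives no decay in $\epsilon$. This happens even for independent centered Bernoulli features. Our constants do not depend on the distribution.
\end{remark}

\subsection{Our contributions}
Let $r=d-m$ be the number of discarded dimensions.
\begin{itemize}
\item For alphabets with gap $\Delta$ we find the \textbf{exact worst case} of $H(X|Z)$, for both algorithms and every $d$, $m$, $\epsilon$, and function family (Theorem~\ref{thm:discrete}). In particular,
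\[
H(X|Z)\le r\,\frac{\epsilon^2}{\Delta^2}\log\frac{2e\Delta^2}{\epsilon^2}\qquad\text{for }\epsilon\le\Delta .
\]
We also find the optimal bound per coordinate for each individual finite alphabet (Theorem~\ref{thm:alphabet}).
\item We give guarantees for \textbf{arbitrary distributions} (Theorem~\ref{thm:general}). At resolution $\delta$, the worst case for GFR lies between $r\log(1+\xi)$ and $r\log(1+5\xi)$, where $\xi=\sqrt{d/r}\,\epsilon/\delta$, and it is asymptotic to $\frac{\pi}{\sqrt3}r\xi$ as $\xi\to0$. For each residual covariance matrix we determine the worst case within a factor of three.
\item We give \textbf{finite-sample} guarantees for bounded data and polynomial families (Theorem~\ref{thm:sample}).
\end{itemize}

\section{Notations and Preliminaries}
\subsection{Notations}
Logarithms are natural, $[d]=\{1,\ldots,d\}$, and $X_\cT=(X_i)_{i\in\cT}$. The eigenvalues of a positive semidefinite matrix $M$ are $\lambda_1(M)\ge\ldots\ge\lambda_d(M)$. A subset of $\bR$ is \textit{$\Delta$-separated} if distinct elements differ by at least $\Delta$. A random vector is $\Delta$-separated if each coordinate takes values in such a set. The \textit{error matrix} of an estimator $g(Y)$ of $X$ is $\bE[(X-g(Y))(X-g(Y))^\intercal]$.

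Throughout, $\bE\|X\|^2<\infty$. The data is centered before either algorithm is run. Translation affects neither separation nor any entropy below, so we take $\bE X=0$ in describing the algorithms.

\subsection{The Gram-Schmidt Algorithms}
Fix a finite family $\cF$ of functions of $z_1,\ldots,z_d$ that contains each function $z_i$. Let $\cF_j$ consist of its members that depend only on $z_1,\ldots,z_j$. As in~\cite{YRS}, these are assumed to be square integrable when evaluated at the chosen features. The \textit{admissible} vectors are all unit vectors for GFR, and the standard basis vectors for GFS.

Start with $d_0(X)=X$. At step $j$, let $\Sigma_j=\bE[d_{j-1}(X)d_{j-1}(X)^\intercal]$, and let $\bnu_j$ maximize $\bnu^\intercal\Sigma_j\bnu$ over admissible $\bnu$. Stop if the maximum is at most $\epsilon^2$. Otherwise put $Z_j=X^\intercal\bnu_j$, and obtain $d_j(X)$ by subtracting from each coordinate of $X$ its $L^2$ projection on the span of $\{f(Z_1,\ldots,Z_j):f\in\cF_j\}$. The Gram-Schmidt process is the means of computing this projection.

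We write $Z=(Z_1,\ldots,Z_m)$ for the output, $r=d-m$, and $\Sigma=\Sigma_{m+1}$. Thus $\Sigma$ is the error matrix of an estimator of $X$ from $Z$. If $r=0$ then $Z$ determines $X$, so we assume $r\ge1$. Part~(a) of the next lemma is essentially in~\cite{YRS}. Part~(d) supplies most of our extremal examples.

\begin{lemma}\label{lem:alg}
The following hold.
\begin{enumerate}
\item[(a)] The vectors $\bnu_1,\ldots,\bnu_m$ are orthonormal and lie in $\ker\Sigma$. Moreover, $\rank\Sigma\le r$, $\tr\Sigma\le r\epsilon^2$, and $\Sigma_{ii}\le\epsilon^2$ for all $i$.
\item[(b)] For some $\cT\subseteq[d]$ of size $r$, the pair $(Z,X_\cT)$ determines $X$.
\item[(c)] In GFR, $\lambda_i(\Sigma_{j+1})\le\lambda_{i+j}(\Sigma_1)$ whenever $j\le m$ and $i+j\le d$.
\item[(d)] Let $\bnu_1,\ldots,\bnu_m$ be any orthonormal admissible vectors. Let $R$ be a zero-mean random vector orthogonal to them, whose covariance $M$ satisfies $\bnu^\intercal M\bnu\le\epsilon^2$ for all admissible $\bnu$. Put $X=R+\sum_{j=1}^ma_jS_j\bnu_j$, where $a_1>\ldots>a_m>\epsilon$ and the $S_j$ are uniform signs, independent of each other and of $R$. Then the algorithm outputs $\bnu_1,\ldots,\bnu_m$ up to sign, and $\Sigma=M$.
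\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $i\le j$ the variable $Z_i$ lies in the span used at step $j$. Hence $\bnu_i^\intercal d_j(X)=0$ and $\Sigma_{j+1}\bnu_i=0$. In GFR the next chosen vector is an eigenvector of $\Sigma_{j+1}$ with positive eigenvalue. In GFS it is a basis vector outside $\ker\Sigma_{j+1}$. In both cases it is orthogonal to its predecessors. Now complete $\bnu_1,\ldots,\bnu_m$ to an orthonormal basis of admissible vectors. The stopping rule gives the bounds on the trace and the diagonal.

(b) The matrix with rows $\bnu_j^\intercal$ has $m$ linearly independent columns. Let $\cT$ index the other columns.

(c) The number $\bb^\intercal\Sigma_{j+1}\bb$ is the squared distance from $\bb^\intercal X$ to a subspace that grows with $j$, so $\Sigma_{j+1}\preceq\Sigma_j$. With $P=I-\bnu_j\bnu_j^\intercal$ we get $\Sigma_{j+1}=P\Sigma_{j+1}P\preceq P\Sigma_jP$. The last matrix has eigenvalues $\lambda_2(\Sigma_j),\ldots,\lambda_d(\Sigma_j),0$, and the claim follows by induction.

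(d) Suppose the first $j$ choices are as claimed. The vector $R+\sum_{i>j}a_iS_i\bnu_i$ has mean zero and is independent of $Z_1,\ldots,Z_j$, while the rest of $X$ is linear in them. Hence this vector is $d_j(X)$, and $\Sigma_{j+1}=M+\sum_{i>j}a_i^2\bnu_i\bnu_i^\intercal$. The algorithm therefore chooses $\pm\bnu_{j+1}$ if $j<m$, and stops if $j=m$.
\end{proof}

\section{Optimal Guarantees for Discrete Data}\label{sec:discrete}
For $\beta>0$ and $t\ge0$ define
\begin{equation}\label{eq:psi}
\theta(\beta)=\sum_{k\in\bZ}e^{-\beta k^2},\qquad \psi(t)=\inf_{\beta>0}\{\beta t+\log\theta(\beta)\}.
\end{equation}
The \textit{discrete Gaussian} with parameter $\beta$ gives mass $e^{-\beta k^2}/\theta(\beta)$ to $k\in\bZ$. Its variance $-\theta'(\beta)/\theta(\beta)$ has negative derivative, and decreases from $\infty$ to $0$. For $t>0$ the infimum in~\eqref{eq:psi} is thus attained at the parameter $\beta(t)$ with variance $t$, and $\psi(t)$ is the entropy of that discrete Gaussian. Also, $\psi(0)=0$.

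\begin{theorem}\label{thm:discrete}
Let $X$ be $\Delta$-separated, and let $Z$ be the output of GFR or GFS. Then
\begin{equation}\label{eq:discrete}
H(X|Z)\le\sum_{i=1}^r\psi\!\left(\frac{\lambda_i(\Sigma)}{\Delta^2}\right)\le r\,\psi\!\left(\frac{\epsilon^2}{\Delta^2}\right).
\end{equation}
Conversely, fix either algorithm and any $d>m\ge0$, $\epsilon$, $\Delta$, and $\cF$. Every list of $r$ eigenvalues in $[0,\epsilon^2]$ occurs for some $\Delta$-separated $X$ for which the first inequality is an equality. In particular, the largest possible value of $H(X|Z)$ is exactly $r\psi(\epsilon^2/\Delta^2)$.
\end{theorem}

The entropy depends on the coordinate axes, along which the letters are separated, whereas the eigenvalues do not. The main step is to show that the worst case for a given spectrum occurs when the eigenvectors are the axes.

\begin{lemma}\label{lem:spectral}
Let $X$ be $1$-separated, let $Y$ be arbitrary, and let $M$ be the error matrix of an estimator $g(Y)$. Then $H(X|Y)\le\sum_{i=1}^d\psi(\lambda_i(M))$.
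\end{lemma}

We first collect the one-dimensional facts. Part~(a) below is a conditional form of the known extremal property of the discrete Gaussian (see Section~\ref{sec:lit}).

\begin{lemma}\label{lem:psi}
The function $\psi$ has the following properties.
\begin{enumerate}
\item[(a)] If $T$ is a $1$-separated scalar, then $H(T|Y)\le\psi(\bE(T-g(Y))^2)$.
\item[(b)] For $0<t\le1$ we have $t\log(2e/t)-t^2\le\psi(t)\le t\log(2e/t)$.
\item[(c)] It is continuous, increasing, and concave on $[0,\infty)$, and $s\mapsto\psi(e^s)$ is convex on $\bR$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
(a) Let $\mathcal A$ be a $1$-separated set, and let $a\in[0,1]$ be the least nonnegative element of $\mathcal A\cup\{1\}$. The nonnegative elements of $\mathcal A$, in increasing order, are at least $a,a+1,\ldots$. The negative ones, in decreasing order, are at most $a-1,a-2,\ldots$. By Poisson summation,
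\[
\sum_{x\in\mathcal A}e^{-\beta x^2}\le\sum_{k\in\bZ}e^{-\beta(k+a)^2}=\sqrt{\frac\pi\beta}\sum_{n\in\bZ}e^{-\pi^2n^2/\beta}\cos(2\pi na)\le\theta(\beta).
\]
Hence, for each $y$, the weights $e^{-\beta(x-g(y))^2}/\theta(\beta)$ sum to at most one over the alphabet of $T$. Gibbs' inequality gives $H(T|Y)\le\beta\,\bE(T-g(Y))^2+\log\theta(\beta)$, and we minimize over $\beta$.

(b) Choose $e^{-\beta}=t/2$. Then $\theta(\beta)\le1+t+t^4/4\le e^t$, which gives the upper bound. For the lower bound apply~(a) to the law with masses $t/2,1-t,t/2$ at $-1,0,1$. Its entropy is $t\log(2/t)-(1-t)\log(1-t)\ge t\log(2/t)+t(1-t)$.

(c) An infimum of increasing affine functions is nondecreasing and concave, and continuity at $0$ follows from~(b). Differentiating $\psi(t)=t\beta(t)+\log\theta(\beta(t))$ gives $\psi'(t)=\beta(t)>0$. Hence, with $t=e^s$ and $\beta=\beta(t)$,
\[
\frac{d}{ds}\psi(e^s)=t\beta=-\frac{\beta\theta'(\beta)}{\theta(\beta)} .
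\]
Faulhuber and Steinerberger~\cite[Thm.~4.1]{FS} proved that $\beta\theta'(\beta)/\theta(\beta)$ is increasing on $(0,\infty)$. Since $\beta(t)$ is decreasing, the displayed derivative increases with $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Let $R=X-g(Y)$ and $\tau>0$, and take the Cholesky factorization $M+\tau I=LL^\intercal$. Its pivots satisfy
\[
L_{ii}^2=\min\{\bb^\intercal(M+\tau I)\bb:\ b_i=1,\ b_{i+1}=\ldots=b_d=0\}.
\]
For the minimizing $\bb$, the variable $\bb^\intercal R$ equals $X_i$ minus a function of $(Y,X_{[i-1]})$, and its second moment is at most $L_{ii}^2$. The chain rule and Lemma~\ref{lem:psi}(a) give
\[
H(X|Y)=\sum_{i=1}^dH(X_i|Y,X_{[i-1]})\le\sum_{i=1}^d\psi(L_{ii}^2).
\]
The triangular matrix $L$ has eigenvalues $L_{ii}$ and singular values $\sqrt{\lambda_i(M)+\tau}$. By Weyl's theorem, the logarithms of the absolute eigenvalues of an invertible matrix are majorized by the logarithms of its singular values~\cite[Ch.~9]{MOA}. Since $s\mapsto\psi(e^{2s})$ is convex, it follows that
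\[
\sum_{i=1}^d\psi(L_{ii}^2)\le\sum_{i=1}^d\psi(\lambda_i(M)+\tau).
\]
Letting $\tau\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
The first inequality is Lemma~\ref{lem:spectral} for $X/\Delta$, together with $\rank\Sigma\le r$. The second follows from Jensen's inequality and $\tr\Sigma\le r\epsilon^2$.

For the converse let $t_1,\ldots,t_r\in[0,\epsilon^2]$. Apply Lemma~\ref{lem:alg}(d) with the first $m$ basis vectors and with $a_j\in\Delta\bZ$. Let $R_{m+1}/\Delta,\ldots,R_d/\Delta$ be independent discrete Gaussians of variances $t_1/\Delta^2,\ldots,t_r/\Delta^2$, where variance zero means the constant $0$. Then $X\in(\Delta\bZ)^d$, $\Sigma=\diag(0,\ldots,0,t_1,\ldots,t_r)$, and $H(X|Z)=H(R)=\sum_i\psi(t_i/\Delta^2)$.
\end{proof}

Conditioning these discrete Gaussians on $\{-n,\ldots,n\}$ lowers their variances, and their entropies converge as $n\to\infty$. Hence $r\psi(\epsilon^2/\Delta^2)$ is also the supremum over finite alphabets. Lemma~\ref{lem:alg}(c) turns~\eqref{eq:discrete} into a guarantee in terms of the ordinary PCA spectrum.

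\begin{corollary}
GFR extracts at most as many features as $\Sigma_1$ has eigenvalues above $\epsilon^2$. If $X$ is $\Delta$-separated, then $H(X|Z)\le\sum_{i>m}\psi(\min\{\lambda_i(\Sigma_1),\epsilon^2\}/\Delta^2)$.
\end{corollary}
\begin{proof}
If $m\ge1$ then $\epsilon^2<\lambda_1(\Sigma_m)\le\lambda_m(\Sigma_1)$. Also, $\lambda_i(\Sigma)\le\min\{\lambda_{m+i}(\Sigma_1),\epsilon^2\}$ for $i\in[r]$.
\end{proof}

\begin{remark}
UFFS~\cite{HSSS} discards a standardized feature $X_i$ only if some function of $X_{[i-1]}$ estimates it with mean squared error at most $\epsilon^2$. By the chain rule and Lemma~\ref{lem:psi}(a), it too satisfies $H(X|Z)\le r\psi(\epsilon^2/\Delta^2)$, where $\Delta$ is the gap after standardization.
\end{remark}

When the alphabet is known, more than its gap can be used. For a finite $\cX\subseteq\bR$, let $\mathcal K\subseteq\bR^2$ be the convex hull of the pairs (variance, entropy) of all distributions on $\cX$. This set is compact, and we define
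\[
\psi_\cX(t)=\max\{h:(v,h)\in\mathcal K,\ v\le t\}.
\]

\begin{theorem}\label{thm:alphabet}
If $X\in\cX^d$, then GFR and GFS satisfy $H(X|Z)\le r\psi_\cX(\epsilon^2)$. For either algorithm and any function families, the supremum of $H(X|Z)/d$ over distributions on $\cX^d$ tends to $\psi_\cX(\epsilon^2)$ as $d\to\infty$.
\end{theorem}
\begin{proof}
For each $i$ the pair $(\bE\var(X_i|Z),H(X_i|Z))$ lies in $\mathcal K$, and its first entry is at most $\Sigma_{ii}\le\epsilon^2$. Lemma~\ref{lem:alg}(b) gives $H(X|Z)\le\sum_{i\in\cT}H(X_i|Z)\le r\psi_\cX(\epsilon^2)$.

For the converse fix $0<t<\epsilon^2$. Choose a finitely valued $J$ and a conditional law on $\cX$ with $v=\bE\var(X_1|J)\le t$ and $H(X_1|J)=\psi_\cX(t)$. Let $X_1,\ldots,X_d$ be conditionally independent copies given $J$. Then $H(X)\ge d\psi_\cX(t)$, and $\Sigma_1=vI+b\mathbf 1\mathbf 1^\intercal$ for some $b\ge0$.

In GFR, Lemma~\ref{lem:alg}(c) gives $m\le1$. If $m=1$ then $b>0$, so $Z_1$ is a function of $\sum_iX_i$. This sum is determined by the letter counts, and hence $H(Z)\le|\cX|\log(d+1)$. In GFS, the average of $j$ selected features estimates any other feature with mean squared error $v(1+1/j)$. Thus $m$ is bounded independently of $d$, and so is $H(Z)$.

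In both cases $H(X|Z)=H(X)-H(Z)\ge d\psi_\cX(t)-o(d)$. The concave function $\psi_\cX$ is continuous on $(0,\infty)$, so we may let $t\to\epsilon^2$.
\end{proof}

Suppose $\cX$ has at least two letters and least gap $\Delta$. Lemma~\ref{lem:psi} and a biased coin on the two closest letters show that $\psi_\cX(t)\sim(t/\Delta^2)\log(1/t)$ as $t\to0$. The rate $\epsilon^2\log(1/\epsilon)$ and its leading constant are therefore optimal for every such alphabet.

\section{Guarantees for Arbitrary Distributions}\label{sec:general}
For continuous data $H(X|Z)$ is typically infinite, so we ask how much information is needed to specify each coordinate to within $\delta$. The grid cannot be fixed in advance. Indeed, both algorithms stop immediately on $X\sim\cN(0,\epsilon^2I)$, yet $H(\lfloor X/\delta\rfloor)\ge d\log2$ for every $\epsilon$. We use the standard remedy of shifting the grid at random~\cite{Ziv,ZF}.

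\begin{definition}
Let $U$ be uniform on $[0,1)^d$ and independent of $(X,Y)$. The \textit{entropy of $X$ given $Y$ at resolution $\delta$} is
\[
H_\delta(X|Y)=H(\lfloor X/\delta+U\rfloor\mid Y,U),
\]
with the floor taken coordinatewise. We write $H_\delta(X)$ when $Y$ is constant.
\end{definition}

If $X$ is $\delta$-separated then the quantizer is injective on its alphabet, so $H_\delta(X|Y)=H(X|Y)$. The definition thus extends the quantity in~\eqref{eq:old}. It is subadditive over coordinates and decreases under conditioning. It is also unchanged when a function of $Y$ is subtracted from $X$, since every translate of $U$ is uniform modulo $\bZ^d$. In particular,
\begin{equation}\label{eq:shift}
H_\delta(X|Y)=H_\delta(X-g(Y)|Y)\le H_1\big((X-g(Y))/\delta\big).
\end{equation}
For a positive semidefinite $M$ define
\begin{equation}\label{eq:E}
\cE(M)=\frac12\inf_{W}\left\{\log\det(I+WM)+\tr W^{-1}\right\},
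\end{equation}
where $W=\diag(w_1,\ldots,w_d)$ ranges over positive diagonal matrices. Put $c=\pi/\sqrt3$.

\begin{theorem}\label{thm:general}
Let $X$ be any square-integrable random vector, let $Z$ be the output of GFR or GFS, and let $\xi=\sqrt{d/r}\,\epsilon/\delta$. Then
\begin{align}
H_\delta(X|Z)&\le\cE(9\Sigma/\delta^2)\le r\log(1+5\xi),\label{eq:gen1}\\
H_\delta(X|Z)&\le c\,r\xi=\frac{\pi}{\sqrt3}\sqrt{d(d-m)}\,\frac\epsilon\delta.\label{eq:gen2}
\end{align}
Conversely, the following hold for every $d>m\ge0$, $\epsilon$, $\delta$, and $\cF$.
\begin{enumerate}
\item[(a)] Every matrix $\Sigma$ that can occur at termination occurs for some $X$ with $H_\delta(X|Z)\ge\cE(\Sigma/\delta^2)\ge\frac13\cE(9\Sigma/\delta^2)$.
\item[(b)] Let $H^*$ be the supremum of $H_\delta(X|Z)$ over all $X$ from which GFR extracts $m$ features. Then $H^*\ge r\log(1+\xi)$, and $H^*/(c\,r\xi)\to1$ as $\epsilon/\delta\to0$ with $d$ and $m$ fixed.
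\end{enumerate}
\end{theorem}

The core of the proof is the following maximum entropy principle. It implies that no random vector has more entropy at resolution $\delta$ than the Gaussian of the same covariance has at resolution $\delta/3$. It has no additive error term, which is what allows the bounds to vanish with $\epsilon$.

\begin{lemma}\label{lem:gauss}
Let $\bE[RR^\intercal]=M$ and $G\sim\cN(0,M)$. Then (a) $H_1(R)\le\cE(9M)$, and (b) $H_1(G)\ge\cE(M)$.
\end{lemma}

We need a scalar bound and three properties of $\cE$. The second inequality in part~(a) below is the known fact that the logistic law maximizes cumulative paired entropy for a given variance~\cite{KMD}, and we include its short proof. We twice use the following consequence of the convexity of the exponential:
\begin{equation}\label{eq:conv}
e^{y/(1+y)}\le\frac{1+ey}{1+y}\qquad(y\ge0).
\end{equation}

\begin{lemma}\label{lem:aux}
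The following hold.
\begin{enumerate}
\item[(a)] A scalar $T$ with distribution function $F$ satisfies $H_1(T)\le\int_\bR h_b(F(x))\,dx\le c\sqrt{\bE T^2}$. For the standard logistic law the integral equals $c^2$.
\item[(b)] $\cE(9M)\le3\cE(M)$.
\item[(c)] If $\rank M\le r$, then $\cE(M)\le r\log(1+\sqrt{e\,d\tr M}/r)$.
\item[(d)] If $P$ is an orthogonal projection of rank $r$ with constant diagonal and $t>0$, then $\cE(tP)\ge r\log(1+\sqrt{dt/r})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:aux}]
(a) For fixed $u$, the indicators of the events $\{T<k-u\}$, $k\in\bZ$, determine $\lfloor T+u\rfloor$. Subadditivity and integration over $u\in[0,1)$ give the first inequality.

Next write $T=F^{-1}(V)$ with $V$ uniform on $(0,1)$, and let $\Lambda=\log\frac V{1-V}$. This is a standard logistic variable, with mean $0$ and variance $c^2$. Since $h_b(p)=\int_p^1\log\frac v{1-v}\,dv$, we have
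\[
h_b(F(x))=\bE\big[\Lambda(\mathbf 1\{T>x\}-\mathbf 1\{x<0\})\big].
\]
As $\bE|\Lambda T|<\infty$, Fubini's theorem gives $\int h_b(F(x))\,dx=\bE[\Lambda T]$. This is at most $c\sqrt{\bE T^2}$, and it equals $c^2$ when $T=\Lambda$.

(b) Use $W/3$ in the definition of $\cE(9M)$, and note that $\log\det(I+3WM)\le3\log\det(I+WM)$.

(c) We may assume $M\ne0$. Let $y=\sqrt{d\tr M}/r$, and take $W=wI$ with $w\tr M/r=y+y^2$. Concavity of the logarithm gives $\log\det(I+WM)\le r\log(1+y+y^2)$, and $\tr W^{-1}=ry/(1+y)$. By~\eqref{eq:conv},
\[
e^{2\cE(M)/r}\le(1+y+y^2)\frac{1+ey}{1+y}\le1+ey+ey^2\le(1+\sqrt e\,y)^2.
\]

(d) Fix $W$, and let $\bb_1,\ldots,\bb_r$ be an orthonormal basis of the range of $P$ that diagonalizes the quadratic form of $W$ on that range. Since $\sum_ib_{k,i}^2=1$ and $\sum_kb_{k,i}^2=r/d$, Jensen's inequality gives
\[
\log\det(I+tWP)=\sum_{k=1}^r\log\Big(1+t\sum_{i=1}^db_{k,i}^2w_i\Big)\ge\frac rd\sum_{i=1}^d\log(1+tw_i).
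\]
Put $u_i=tw_i$ and $y=\sqrt{dt/r}$. The expression in braces in~\eqref{eq:E} is then at least $\frac rd\sum_i[\log(1+u_i)+y^2/u_i]$. Each bracket is at least $\log[(1+u_i)(1+y^2/u_i)]$, which is at least $2\log(1+y)$ by the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}(a)]
The idea is to reveal a noisy copy of $R$, and then treat the coordinates separately. Fix $W$ and let $Y=W^{1/2}R+S$, where $S\sim\cN(0,I)$ is independent of $(R,U)$. Let $\Gamma=W^{1/2}MW^{1/2}$, with eigenvalues $y_1,\ldots,y_d$. Since Gaussians maximize differential entropy, $I(R;Y)\le\frac12\sum_k\log(1+y_k)$.

Consider the estimator $\hat R=W^{-1/2}\Gamma(I+\Gamma)^{-1}Y$, and let $\sigma_i^2=\bE(R_i-\hat R_i)^2$. The vector $W^{1/2}(R-\hat R)=(I+\Gamma)^{-1}(W^{1/2}R-\Gamma S)$ has second moment matrix $\Gamma(I+\Gamma)^{-1}$. Taking traces gives $\sum_iw_i\sigma_i^2=\sum_ky_k/(1+y_k)$.

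Let $Q=\lfloor R+U\rfloor$. By data processing, $I(Q;Y|U)\le I(R;Y)$. By subadditivity,~\eqref{eq:shift}, and Lemma~\ref{lem:aux}(a), $H_1(R|Y)\le c\sum_i\sigma_i$. Using $2c\sigma_i\le w_i\sigma_i^2+c^2/w_i$ and then~\eqref{eq:conv}, we obtain
\begin{align*}
2H_1(R)&=2I(Q;Y|U)+2H_1(R|Y)\\
&\le\sum_{k=1}^d\Big[\log(1+y_k)+\frac{y_k}{1+y_k}\Big]+c^2\tr W^{-1}\\
&\le\log\det(I+eWM)+c^2\tr W^{-1}.
\end{align*}
Replace $W$ by $c^2W$ and take the infimum. The claim follows since $ec^2=e\pi^2/3<9$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}(b)]
Let $G'$ be an independent copy of $G$. Shannon entropy is at least collision entropy, so Jensen's inequality over $U$ gives
\begin{align*}
H_1(G)&\ge-\log\Pr(\lfloor G+U\rfloor=\lfloor G'+U\rfloor)\\
&=-\log\bE\prod_{i=1}^d(1-|G_i-G_i'|)_+\ \ge\ -\log\bE e^{-\|G-G'\|_1}\triangleq\Phi.
\end{align*}
It remains to find a matrix $W$ that witnesses $\cE(M)\le\Phi$.

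Let $A=M^{1/2}$ and $\mu_0=\cN(0,I)$, so that $G-G'$ is distributed as $\sqrt2AS$ with $S\sim\mu_0$. Define the probability measure
\[
\mu(d\mathbf s)=e^{\Phi-\sqrt2\|A\mathbf s\|_1}\mu_0(d\mathbf s).
\]
It is symmetric and log-concave, and its covariance $C$ is positive definite. Its relative entropy satisfies
\[
\Phi-\sqrt2\,\bE_\mu\|AS\|_1=D(\mu\|\mu_0)\ge\tfrac12(\tr C-d-\log\det C),
\]
where the inequality is again the Gaussian bound on differential entropy.

Under $\mu$ each coordinate of $AS$ is symmetric and log-concave, or is zero. Such a variable $T$ satisfies $\bE T^2\le2(\bE|T|)^2$, by the moment inequality for log-concave densities on $[0,\infty)$~\cite{KPB} applied to $|T|$. With $v_i=\sqrt{(ACA)_{ii}}$ we therefore get
\begin{equation}\label{eq:Phi}
2\Phi\ge\tr C-d-\log\det C+2\sum_{i=1}^dv_i.
\end{equation}
Now take $w_i=1/(v_i+\tau)$ with $\tau>0$. Apply $\log x\le x-1$ to the eigenvalues of $C(I+AWA)$, which are positive. This gives
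\[
\log\det(I+WM)=\log\det(I+AWA)\le\tr C-d-\log\det C+\sum_{i=1}^dw_iv_i^2 .
\]
Since $w_iv_i^2+1/w_i\le2v_i+\tau$, comparison with~\eqref{eq:Phi} yields $2\cE(M)\le2\Phi+d\tau$. Let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $M$ be the error matrix of any estimator of $X$ from $Z$, and suppose $\rank M\le r$. Put $\xi_M=\sqrt{d\tr M}/(r\delta)$. From~\eqref{eq:shift}, Lemma~\ref{lem:gauss}(a), Lemma~\ref{lem:aux}(c), and $3\sqrt e<5$, we get
\begin{equation}\label{eq:M1}
H_\delta(X|Z)\le\cE(9M/\delta^2)\le r\log(1+5\xi_M).
\end{equation}
From subadditivity, Lemma~\ref{lem:aux}(a), and the Cauchy-Schwarz inequality, we get
\begin{equation}\label{eq:M2}
H_\delta(X|Z)\le\frac c\delta\sum_{i=1}^d\sqrt{M_{ii}}\le c\,r\xi_M.
\end{equation}
By Lemma~\ref{lem:alg}(a) we may take $M=\Sigma$, and $\xi_\Sigma\le\xi$. This proves~\eqref{eq:gen1} and~\eqref{eq:gen2}.

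The converses use the construction of Lemma~\ref{lem:alg}(d). There $X-R$ is a function of $Z$, and $R$ is independent of $Z$, so $H_\delta(X|Z)=H_1(R/\delta)$. For~(a), keep the directions of a run that ends with $\Sigma$, and take $R\sim\cN(0,\Sigma)$. Then apply Lemmas~\ref{lem:gauss}(b) and~\ref{lem:aux}(b).

For~(b), the Schur-Horn theorem~\cite[Ch.~9]{MOA} provides an orthogonal projection $P$ of rank $r$ whose diagonal entries all equal $r/d$. Let $\bnu_1,\ldots,\bnu_m$ be an orthonormal basis of $\ker P$, and let $G\sim\cN(0,P)$. The choice $R=\epsilon G$ gives $H^*\ge r\log(1+\xi)$, by Lemmas~\ref{lem:gauss}(b) and~\ref{lem:aux}(d).

For the limit we use that the logistic law is a scale mixture of centered normal laws~\cite{AM}. Hence there is a scalar $\rho\ge0$, independent of $G$ and with $\bE\rho^2=1$, such that every coordinate of $R=\epsilon\rho G$ is logistic. This $R$ has covariance $\epsilon^2P$, and $R_i/\delta=s\Lambda_i$, where $\Lambda_i$ is standard logistic and $s=\sqrt{r/d}\,\epsilon/(c\delta)$.

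Only $U$ modulo $\bZ^d$ matters, so take $U$ uniform on $[-\frac12,\frac12)^d$. Fix $a>0$ and suppose $as<\frac12$. The $d$ events
\[
\{|U_i|\le as,\text{ and }|U_j|>as\text{ for all }j\ne i\},\qquad i\in[d],
\]
are disjoint. Given $U$, the quantized vector reveals whether $s\Lambda_i+U_i<0$. Its entropy is therefore at least $h_b(F(-U_i/s))$, where $F$ is the logistic distribution function. Using coordinate $i$ on the $i$th event gives
\[
H^*\ge ds\,(1-2as)^{d-1}\int_{-a}^ah_b(F(x))\,dx .
\]
Divide by $dsc^2=c\,r\xi$, let $s\to0$, and then let $a\to\infty$. By Lemma~\ref{lem:aux}(a) the right side tends to $1$, which matches~\eqref{eq:gen2}.
\end{proof}

The factor $\sqrt{d(d-m)}$ arises because the residual of GFR may spread over all $d$ coordinates. The residual of GFS occupies only $r$ of them, and its worst case reduces to a scalar problem that was recently solved by Zhang~\cite{Zhang}.

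\begin{corollary}\label{cor:GFS}
Over all square-integrable $X$ from which GFS selects $m$ features, the maximum of $H_\delta(X|Z)$ is $r\Psi(\epsilon^2/\delta^2)$, where
\[
\Psi(t)=\min_{\beta>0}\Big\{\beta\big(t+\tfrac1{12}\big)+\int_0^1\log\sum_{k\in\bZ}e^{-\beta(k+u)^2}\,du\Big\}.
\]
\end{corollary}
\begin{proof}
For a scalar $T$ let $p(y)=\Pr(y-1\le T<y)$, which is a density of $T+U$. Unfolding the definition gives $H_1(T)=-\int p\log p$. By~\cite[Thm.~1]{Zhang}, the maximum of this differential entropy subject to $\bE T^2\le t$ is $\Psi(t)$, and it is attained. The upper bound follows by applying~\eqref{eq:shift} to each unselected coordinate. For equality, take $r$ independent copies of a centered maximizer, scaled by $\delta$, as the nonzero coordinates of $R$ in Lemma~\ref{lem:alg}(d).
\end{proof}

\section{Finite-Sample Guarantees}
In practice the algorithms are run on the empirical distribution of $N$ independent samples. The stopping rule then controls only the empirical residual. The next theorem bounds the entropy of a fresh sample $X$, with the learned directions held fixed. It makes no assumption on eigenvalue gaps or on the conditioning of the Gram-Schmidt process.

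\begin{theorem}\label{thm:sample}
Suppose that each $X_i$ lies in an interval of length $B$, and that $\cF$ consists of polynomials of degree at most $\ell$. Run GFR or GFS on $N$ independent samples, and let $m$ be the number of features obtained. Put $K=|\cF_m|+m+2$ for GFS and $K=|\cF_m|+m(d+1)+2$ for GFR. For $\eta\in(0,1)$ put
\[
\gamma=2B\sqrt{\frac{K\log(400\,\ell dN)+\log(4d^2/\eta)}{N}} .
\]
With probability at least $1-\eta$ over the samples, both of the following hold.
\begin{enumerate}
\item[(a)] If $X$ is $\Delta$-separated, then $H(X|Z)\le r\psi((\epsilon+\gamma)^2/\Delta^2)$.
\item[(b)] For every $\delta>0$ we have $H_\delta(X|Z)\le r\min\{c\xi',\log(1+5\xi')\}$, where $\xi'=(\sqrt{dr}\,\epsilon+d\gamma)/(r\delta)$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. Up to logarithmic factors, $KB^2/\epsilon^2$ samples thus give the worst-case bound of Theorem~\ref{thm:discrete} with $2\epsilon$ in place of $\epsilon$.

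\begin{remark}
Some restriction on $|\cF_m|/N$ is needed. Once the evaluations of $\cF_m$ on the sample span $\bR^N$, the empirical residual vanishes and the algorithm stops, whatever the distribution. For example, there are $1470$ nonconstant multilinear monomials of degree at most four in $14$ features. This exceeds the $1440$ samples of the COIL-20 dataset, on which~\cite{YRS} reports that GFR stops at $m=14$ for small thresholds.
\end{remark}

\section{Literature review}\label{sec:lit}
The closest earlier results are the bounds of the form~\eqref{eq:old} in~\cite{HSSS} and~\cite{YRS}. The algorithms come from~\cite{YRS}, and the idea of applying the chain rule to Gram-Schmidt residuals comes from these two papers.

Bounds on discrete entropy in terms of variance go back to Massey; see Rioul~\cite{Rioul} for the history and for refinements by Poisson summation. For integer vectors with covariance $M$, Massey's argument gives $\frac12\log\det(2\pi e(M+I/12))$, which exceeds $0.17d$ even at $M=0$. Discrete Gaussians maximize entropy on $\bZ^d$ for a given mean and covariance~\cite{AA}, but the maximum is expressed implicitly through a $d$-dimensional theta function. Their extremality among separated scalar distributions, which is the unconditional case of Lemma~\ref{lem:psi}(a), appears in~\cite{GST}. The Cholesky step in Lemma~\ref{lem:spectral} parallels the standard bound on the Gaussian mass of a lattice by its Gram-Schmidt lengths. To our knowledge the sharp eigenvalue form is new. It rests on the convexity theorem of~\cite{FS}, which was proved in the study of Gabor frames.

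Randomly shifted quantizers, and their equivalence to uniform noise channels, were studied by Ziv~\cite{Ziv} and by Zamir and Feder~\cite{ZF}. Zhang~\cite{Zhang} determined the scalar capacity under a power constraint, and Corollary~\ref{cor:GFS} is a direct application of that result. In this language, Lemma~\ref{lem:gauss} estimates the capacity of the vector channel with an arbitrary input covariance. Zamir and Erez~\cite{ZE} showed that Gaussian inputs lose at most half a bit per channel use on additive noise channels. Such a loss is of order $d$ in our setting, and can far exceed the entropies considered here. We are not aware of an earlier comparison for this channel that is multiplicative and independent of the dimension.

Theorem~\ref{thm:sample} uses standard tools of learning theory, namely Vapnik's relative deviation method~\cite{AST} and the counting of polynomial sign patterns as in~\cite{GJ}.

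\section{Discussion and Future Work}
The worst case is now known exactly for both algorithms on separated alphabets, and for GFS on arbitrary data. For GFR on arbitrary data we have determined it to first order as $\epsilon/\delta\to0$, and otherwise only within a constant factor. Its exact value remains open, as does the best constant that can replace $9$ in Lemma~\ref{lem:gauss}.

We do not claim that the sample size in Theorem~\ref{thm:sample} is optimal. In particular, it would be useful to know whether the term $md$ is necessary for GFR.

\appendix[Proof of Theorem~\ref{thm:sample}]
We use two known results. First, suppose a class of sets cuts out at most $\Pi$ subsets from any $2N$ points, and let $P_N$ be the empirical measure of $N$ samples from $P$. Then~\cite{AST}, with probability at least $1-4\Pi e^{-N\kappa}$, every set $A$ in the class satisfies
\begin{equation}\label{eq:vapnik}
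P(A)-P_N(A)\le2\sqrt{\kappa P(A)}.
\end{equation}
Second, for $n\ge K\ge2$, any $n$ real polynomials of degree at most $k$ in $K$ variables have at most $(50kn/K)^K$ sign patterns in $\{-,0,+\}^n$~\cite[Thm.~6.2.1]{Mat}. Together with the trivial bound $3^n$ for $n<K$, this gives at most $(25kn)^K$ patterns for all $n$.

Fix $i\in[d]$ and $m\in\{0,\ldots,d-1\}$, and let $X_i\in[a,a+B]$. Consider all predictors
\[
p(\bx)=b_0+\sum_{f\in\cF_m}b_f\,f(V^\intercal\bx-\mathbf u),\qquad V\in\bR^{d\times m},\quad\mathbf u\in\bR^m.
\]
For GFS we restrict $V$ to the at most $d^m$ matrices whose columns are standard basis vectors. Let $\bar p$ be $p$ clipped to $[a,a+B]$, and consider the sets $\{\bx:|x_i-\bar p(\bx)|>s\}$ for $s\ge0$. For $x_i\in[a,a+B]$, membership is decided by the signs of
\[
x_i-p(\bx)-s,\qquad x_i-a-s,\qquad p(\bx)-x_i-s,\qquad a+B-x_i-s.
\]
Namely, $\bx$ belongs to the set exactly when the first two, or the last two, are both positive. For fixed $\bx$ these are polynomials of degree at most $\ell+1\le2\ell$ in $K$ real parameters: $b_0$, the $b_f$, $\mathbf u$, $s$, and, for GFR, also $V$. Taking $n=8N$ shows that $\Pi\le d^m(400\ell N)^K\le(400\ell dN)^K$.

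Set $\kappa=\gamma^2/(4B^2)$. Then~\eqref{eq:vapnik} fails with probability at most $\eta/d^2$. By the union bound, it holds for all $i$ and $m$ simultaneously with probability at least $1-\eta$. Assume this event from now on.

Let $L$ and $L_N$ be the true and empirical means of $(x_i-\bar p(\bx))^2$. Integrating~\eqref{eq:vapnik} over the level sets of this loss and applying the Cauchy-Schwarz inequality gives
\[
L-L_N\le2\sqrt\kappa\int_0^{B^2}\sqrt{\Pr\big((X_i-\bar p(X))^2>t\big)}\,dt\le2B\sqrt{\kappa L}=\gamma\sqrt L .
\]
Hence $\sqrt L\le\sqrt{L_N}+\gamma$ for every predictor.

Let $\hat\Sigma$ be the terminal matrix of the empirical run. The estimator of $X_i$ built in that run has the above form, with $b_0$ and $\mathbf u$ accounting for the centering. Clipping does not increase its error, so $L_N\le\hat\Sigma_{ii}$. Let $M$ be the true error matrix of $\bE[X|Z]$. Since $\bar p(X)$ is a function of $Z$,
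\[
\sqrt{M_{ii}}\le\sqrt{\hat\Sigma_{ii}}+\gamma\qquad\text{for all }i\in[d].
\]
Lemma~\ref{lem:alg}(a) applies to the empirical distribution. It shows that the learned directions are orthonormal, that $\hat\Sigma_{ii}\le\epsilon^2$, and that $\tr\hat\Sigma\le r\epsilon^2$.

For~(a), the set $\cT$ of Lemma~\ref{lem:alg}(b) depends only on the directions. Lemma~\ref{lem:psi}(a) then gives
\[
H(X|Z)\le\sum_{i\in\cT}\psi(M_{ii}/\Delta^2)\le r\psi((\epsilon+\gamma)^2/\Delta^2).
\]
For~(b), each $\bnu_j^\intercal X$ is a function of $Z$, so $M\bnu_j=0$ and $\rank M\le r$. The triangle inequality in $\bR^d$ gives $\sqrt{\tr M}\le\sqrt r\,\epsilon+\sqrt d\,\gamma$, that is, $\xi_M\le\xi'$. The claim follows from~\eqref{eq:M1} and~\eqref{eq:M2}.\hfill$\square$

\end{document}
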